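# A sharp threshold for oracle inequalities in multi-penalty regularization of linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data-driven choice of $k$ regularization parameters in a Gaussian inverse problem, where the aim is to match the quadratic risk of the best Tikhonov estimator. The operator is ill-posed of degree $a$ in dimension $d$, and the penalties are equivalent to Sobolev norms whose lowest order is $s$. No commutativity is assumed. With one penalty, the oracle risk can always be attained up to a constant. With two or more there is a threshold. If $2a(2a+s)<ds$, the oracle risk is attained with leading constant one. If $2a(2a+s)>ds$, every estimator can lose a power of the noise level, even on a fixed deconvolution problem with weighted Sobolev penalties. We determine the exact exponent of this loss, and also the exact logarithmic factor when the penalties do not all have the same order.

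## Summary of the main results

We begin with notation. Let $\mathcal H$ be a real Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(e_n)_{n\ge1}$. Define $D$ by $De_n=x_ne_n$, where $1\le x_1\le x_2\le\cdots$ and $x_n\asymp n^{1/d}$. The space $\mathcal H_t$ has norm $\|u\|_t=\|D^tu\|$, and $P_x$ is the orthogonal projection onto the span of $\{e_n:x_n\le x\}$. Operator and Hilbert–Schmidt norms are written $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. For a symmetric bilinear form $h$ we put $h(u)=h(u,u)$.

We observe $y=X\beta+\sigma z$, where $z$ is a Gaussian white noise and $\|Xu\|\asymp\|u\|_{-a}$. Given penalties $h_i(u)\asymp\|u\|_{s_i}^2$ of orders $s=s_1\le\dots\le s_k$, let $\hat\beta_\lambda$ be the Tikhonov estimator with penalty $\sum_i\lambda_ih_i$. The oracle risk, in units of $\sigma^2$, is
$$\rho=\rho(\beta)=\sigma^{-2}\inf_\lambda\mathbb E\|\hat\beta_\lambda-\beta\|^2 .$$
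We construct an estimator $\tilde\beta$ such that, for every $\beta$,
$$\Big(\sigma^{-2}\,\mathbb E\|\tilde\beta-\beta\|^2\Big)^{1/2}\le\rho^{1/2}+C\Big[(e+\rho)^{\gamma}\log^{\frac s{a+s}}(e+\rho)\Big]^{1/2},\qquad \gamma=\frac a{a+s}+\frac{4a}{2a+d}.$$
One has $\gamma<1$ exactly when $2a(2a+s)<ds$, and the bound is then an asymptotically exact oracle inequality. When $\gamma\ge1$ and $k\ge2$, the exponent $\gamma$ cannot be lowered. If moreover $s_k>s$, the logarithmic factor cannot be lowered either. Neither loss occurs with a single penalty, or for the predictive risk.

## 1. Introduction

Consider the linear model
$$y=X\beta+\sigma z,\tag{1.1}$$
where $\beta\in\mathcal H$ is unknown, $X$ is a known bounded operator into a Hilbert space, and $\sigma>0$ is known. A known invertible noise covariance can be absorbed into $X$.

Following Birgé and Massart [6], Bechar [2] proposed a penalized criterion for selecting among arbitrary linear estimators of $\beta$. His inverse problem example tunes three parameters, attached to differential penalties of orders one, two and three. His penalty involves the norm of a left inverse $\mathcal K$ of $X$. It therefore grows without bound as the discretization of an ill-posed problem is refined. This leaves open whether any procedure can match the oracle in such a problem.

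The answer depends on the framework.

1. **Regression.** Here the loss is $\|X(\hat\beta-\beta)\|^2$. One penalty gives an ordered family in the sense of Kneip [15], and tuning it costs $O(\sigma^2)$ (Bellec and Yang [4]). Aggregating $M$ uniformly bounded linear smoothers costs $O(\sigma^2\log M)$ (Bellec [3]). Feng and Simon [11] treat several parameters by validation.

2. **Inverse problems.** Here the loss is $\|\hat\beta-\beta\|^2$. Cavalier, Golubev, Picard and Tsybakov [8] and Golubev [12] proved asymptotically exact oracle inequalities for estimators that are diagonal in the singular basis of $X$; see also Li and Werner [16]. For general affine estimators, the bounds of Dalalyan and Salmon [10] involve the largest noise variance after inversion, which is infinite in our setting. Abramovich, De Canditiis and Pensky [1] aggregate projection estimators built from a dictionary. Juditsky and Nemirovski [14] obtain nearly minimax estimators over finite unions of convex sets, with a risk given by computation.

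Differential penalties seldom commute with $X^*X$ or with each other. Since Natterer [18], the usual substitute for commutativity has been norm equivalence in a Hilbert scale, which yields optimal rates over Sobolev balls (Mair and Ruymgaart [17]). Deterministic rules for several parameters are studied by Ito, Jin and Takeuchi [13]. To our knowledge, it was not known whether these norm equivalences allow an oracle inequality for the quadratic risk with several penalties. We show that they do below a threshold and do not above it.

Our upper bound uses $Q$-aggregation [9], analysed as in [3], with a penalty that grows with the noise level of a model, in the spirit of [1, 8]. Our lower bound uses the constrained risk inequality of Brown and Low [7] and the oscillating correctors familiar from homogenization [5]. The new elements are the threshold, the construction that shows it is sharp, and a dimension-free covering bound for the whole non-commuting family.

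Section 2 describes the estimators. Section 3 gives the procedure and its risk bounds, and Section 4 the converse. Section 5 evaluates the exponents in some examples. The longer proofs are in the appendix.

## 2. Collection of regularized estimators of $\beta$

Fix $a>0$, an integer $d\ge1$, a constant $L\ge1$, and orders $0<s=s_1\le\dots\le s_k$ with $2a+4s>d$. The last condition makes the variances finite. Assume that $L^{-1}n^{1/d}\le x_n\le Ln^{1/d}$, and that $X$ and the symmetric forms $h_i$ on $\mathcal H_{s_i}$ satisfy the *link conditions*
$$L^{-1}\|u\|_{-a}^2\le\|Xu\|^2\le L\|u\|_{-a}^2,\qquad L^{-1}\|u\|_{s_i}^2\le h_i(u)\le L\|u\|_{s_i}^2.\tag{2.1}$$

For $\lambda\in[0,\infty)^k\setminus\{0\}$, let $H_\lambda$ be the operator of the form $h_\lambda=\sum_i\lambda_ih_i$. Put
$$G_\lambda=X^*X+H_\lambda,\qquad\Psi_\lambda=G_\lambda^{-1}X^*,\qquad\hat\beta_\lambda=\Psi_\lambda y.$$
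The quadratic risk of $\hat\beta_\lambda$ is $\sigma^2\rho_\lambda(\beta)$, where
$$\rho_\lambda(\beta)=\sigma^{-2}\|\Psi_\lambda X\beta-\beta\|^2+\|\Psi_\lambda\|_{HS}^2,$$
so that $\rho(\beta)=\inf_\lambda\rho_\lambda(\beta)$.

To take account of any additional regularity, let $t_i\in[s_i,2a+2s_i]$ be numbers such that
$$\lambda_i\|H_\lambda^{-1}X^*Xu\|_{t_i}\le L^2\|u\|\qquad\text{for all }\lambda,\ i,\ u.\tag{2.2}$$

**Remark 1.** With $t_i=s_i$, condition (2.2) follows from (2.1). Indeed $v=H_\lambda^{-1}X^*Xu$ satisfies $L^{-1}\lambda_i\|v\|_{s_i}^2\le h_\lambda(v)=\langle Xu,Xv\rangle$, whence
$$\lambda_i\|v\|_{s_i}\le L^{3/2}\|Xu\|\le L^2\|u\|.\tag{2.3}$$
With $t_i>s_i$ it is an elliptic regularity estimate. If $X^*X$ and the $h_i$ are diagonal in $(e_n)$, it holds with $t_i=2a+2s_i$.

Below, $c$ and $C$ denote positive constants depending only on $a,d,k,L$ and the orders. The cut-off frequency of $\Psi_\lambda$ is
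$$J(\lambda)=\min_i\lambda_i^{-1/(2a+2s_i)}.$$

**Proposition 1.** *Let $J=J(\lambda)$. Then*
$$J^{2a+d}\le C\big(1+\|\Psi_\lambda\|_{HS}^2\big),\qquad J^d\le C\big(1+\|X\Psi_\lambda\|_{HS}^2\big).$$
*If $J\ge1$, then also $\|\Psi_\lambda\|_{HS}^2\le CJ^{2a+d}$.*

*Proof.* Let $E$ be the span of $\{e_n:c_1J<x_n\le c_0J\}$, where $0<c_1<c_0\le1$. For $u\in E$, the vector $\bar u=\Psi_\lambda Xu$ minimizes $\|X(u-v)\|^2+h_\lambda(v)$ over $v$. Since $\lambda_i\le J^{-2a-2s_i}$ for all $i$,
$$\|u-\bar u\|_{-a}^2\le Lh_\lambda(u)\le kL^2c_0^{2a+2s}\|u\|_{-a}^2\le\tfrac14\|u\|_{-a}^2$$
if $c_0$ is small. The projection of $\bar u$ on $E$ therefore has $\mathcal H_{-a}$ norm at least $\frac12\|u\|_{-a}$. It follows that $\|\bar u\|\ge cJ^a\|Xu\|$ and $\|X\bar u\|\ge c\|Xu\|$. If $c_1/c_0$ is small and $J\ge C$, then $\dim XE=\dim E\ge cJ^d$. This proves the first two bounds.

For the last, let $i$ attain the minimum defining $J$. Then $G_\lambda\succeq L^{-1}(D^{-2a}+J^{-2a-2s_i}D^{2s_i})$. By the min–max principle, the $n$th squared singular values of $G_\lambda^{-1/2}$ and of $G_\lambda^{-1/2}X^*$ are at most
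$$CJ^{2a}\min\{1,(J/x_n)^{2s_i}\}\qquad\text{and}\qquad C\min\{1,(J/x_n)^{2a+2s_i}\}.$$
By Horn's inequality, $\|\Psi_\lambda\|_{HS}^2$ is at most the sum over $n$ of their products. This sum is at most $CJ^{2a+d}$ because $2a+4s_i>d$. ∎

The parameters range over a non-compact set. Moreover, without commutativity an arbitrarily small $\lambda_i$ can have a substantial effect on the low frequencies of $\hat\beta_\lambda$. The family nevertheless has polynomial covering numbers.

**Proposition 2.** *For $0<\varepsilon\le1/2$ there is a set $\Lambda(\varepsilon)$ of at most $\varepsilon^{-C}$ parameters with the following property. If $\max_i\lambda_i\ge\varepsilon$, then $G_\lambda^{-1}$ is within $C\varepsilon$, in operator norm, either of $0$ or of $G_\mu^{-1}$ for some $\mu\in\Lambda(\varepsilon)$.*

The proof is in Appendix 4.

## 3. Data-driven aggregation for inverse problems and regression

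### 3.1. The procedure

For $l\ge1$ put $v_l=L4^{al}$. By (2.1), $\|P_{2^l}u\|^2\le v_l\|Xu\|^2$. Hence there is a unique bounded operator $\mathcal K_l$ that vanishes on the orthogonal complement of the range of $X$ and satisfies
$$\mathcal K_lX=P_{2^l},\qquad\text{and we have}\quad\|\mathcal K_l\|_{op}^2\le v_l.$$

The collection $\mathcal M_l$ of level $l$ consists of $\Phi=0$ and the operators $\Phi=P_{2^l}\Psi_\mu$ with $\mu\in\Lambda(2^{-Bl})$. Here $B$ is a large constant, fixed in Appendix 1. By Proposition 2 there is a constant $A\ge1$ such that $|\mathcal M_l|\,v_l\le e^{(A-1)l}$ for all $l$. For a model $m\in\mathcal M_l$ with operator $\Phi_m$, define
$$\begin{aligned}\mathrm{Crit}(m)&=\|\Phi_my\|^2-2\langle\mathcal K_ly,\Phi_my\rangle+\mathrm{pen}(m),\\ \mathrm{pen}(m)&=\sigma^2\big(2\operatorname{tr}(\mathcal K_l^*\Phi_m)+30Alv_l\big).\end{aligned}\tag{3.1}$$

For a probability vector $\vartheta$ on the models of levels $1,\dots,N$, write $\Phi_\vartheta=\sum_m\vartheta_m\Phi_m$. Let $\hat\vartheta$ minimize the convex quadratic function
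$$\mathcal Q(\vartheta)=\sum_m\vartheta_m\mathrm{Crit}(m)-\frac12\sum_m\vartheta_m\|\Phi_my-\Phi_\vartheta y\|^2,\tag{3.2}$$
and set $\tilde\beta_N=\Phi_{\hat\vartheta}y$. The procedure does not use the numbers $t_i$. Finally, put
$$\gamma_i=\frac{a\,(6a+4s_i+d)}{(a+t_i)(2a+d)},\qquad\Omega(\rho)=\max_i\ (e+\rho)^{\gamma_i}\log^{\frac{t_i}{a+t_i}}(e+\rho).$$

**Theorem 1.** *Assume (2.1) and (2.2). For every $\beta\in\mathcal H$ and every $N\ge C\log(e+\rho(\beta))$,*
$$\Big(\sigma^{-2}\,\mathbb E\|\tilde\beta_N-\beta\|^2\Big)^{1/2}\le\rho(\beta)^{1/2}+C\,\Omega(\rho(\beta))^{1/2}.\tag{3.3}$$
*There is also a single estimator $\tilde\beta$, a limit of convex combinations of the $\tilde\beta_N$, that satisfies (3.3) for every $\beta$.*

The proof is in Appendix 1. Note that
$$\gamma_i<1\iff t_i>t_i^*:=\frac{4a(a+s_i)}{2a+d}.\tag{3.4}$$
If this holds for every $i$, then for some $\delta>0$
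$$\mathbb E\|\tilde\beta-\beta\|^2\le\sigma^2\Big(\rho+O\big((1+\rho)^{1-\delta}\big)\Big).\tag{3.5}$$
Since $t_i^*<2a+2s_i$, inequality (3.5) always holds in the diagonal case.

### 3.2. The corresponding result in the regression framework

Let $\rho^{pred}(\beta)=\sigma^{-2}\inf_\lambda\mathbb E\|X\hat\beta_\lambda-X\beta\|^2$. For this risk there is no threshold.

**Theorem 2.** *Under (2.1) there is an estimator $\tilde f$ such that, for every $\beta$,*
$$\sigma^{-2}\,\mathbb E\|\tilde f-X\beta\|^2\le\rho^{pred}(\beta)+C\log\big(e+\rho^{pred}(\beta)\big).$$

### 3.3. Comments on the penalty

Criterion (3.1) has the form used in [2], with the unbounded inverse replaced by $\mathcal K_l$. Using frequencies up to $x$ costs $\sigma^2x^{2a}\log x$. In exchange we discard the part of the oracle estimator that lies above $x$.

In the diagonal case that part is negligible once $x\gg J(\lambda)$. A non-commuting penalty, however, can predict high frequencies of $\beta$ from its low frequencies. The oracle knows whether this prediction is right, while the data may be too noisy at those frequencies to tell. The function $\Omega$ balances the noise cost against the discarded part. The next section shows that this balance cannot be improved.

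## 4. Identifiability does not imply an oracle inequality

Call a nondecreasing function $F:[0,\infty)\to[0,\infty)$ *attainable* on a class of problems if, for each problem in the class and each $\sigma$, some estimator $\hat\beta$ satisfies
$$\mathbb E\|\hat\beta-\beta\|^2\le\sigma^2F(\rho(\beta))\qquad\text{for all }\beta.$$
The estimator may depend on the problem and on $\sigma$ in any way.

Our lower bounds concern periodic deconvolution. Let $\mathcal H$ be the space of square-integrable functions of mean zero on $(\mathbf R/2\pi\mathbf Z)^d$, with normalized measure. Take $D=(-\Delta)^{1/2}$ and $X=D^{-a}$. Let $k\ge2$, and fix an index $i<k$, a regularity $\eta\in[0,2a+s]$ and an amplitude $0<\varepsilon\le4^{-\eta-1}$. The class $\mathcal W$ consists of the problems with
$$h_i(u)=\int\frac{|D^{s_i}u(\xi)|^2}{1+\theta(\xi)}\,d\xi,\qquad h_j(u)=\|u\|_{s_j}^2\quad(j\ne i),$$
where
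$$\theta(\xi)=\sum_n\varepsilon_nN_n^{-\eta}\cos(N_n\xi_1),\qquad N_n\in\{2,3,\dots\},\quad\varepsilon_n\ge0,\quad\sum_n\varepsilon_n\le\varepsilon.$$
Thus $X$ is injective, and a single penalty carries a continuous weight that is as close to $1$ as we wish.

**Theorem 3.** *Every problem in $\mathcal W$ satisfies the assumptions of Section 2 with $t_j=s_j+\eta$ for all $j$, and with $L$ depending only on $d$. If $F$ is attainable on $\mathcal W$, then*
$$\liminf_{\rho\to\infty}\frac{F(\rho)}{\rho^{\gamma_i}}>0.$$
*If in addition $s_i<s_k$, then*
$$\limsup_{\rho\to\infty}\frac{F(\rho)}{\rho^{\gamma_i}(\log\rho)^{t_i/(a+t_i)}}>0.$$

The failure persists when the penalty is held fixed and the signal is smooth and bounded.

**Theorem 4.** *Suppose $\gamma_i>1$, and put $\alpha=2(\gamma_i-1)(2a+d)/(6a+4s_i+d)$. There are a single problem in $\mathcal W$ and noise levels $\sigma_n\to0$ at which*
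$$\inf_{\hat\beta}\ \sup_{\|\beta\|_{t_i}\le2}\ \frac{\mathbb E\|\hat\beta-\beta\|^2}{\sigma_n^2+\inf_\lambda\mathbb E\|\hat\beta_\lambda-\beta\|^2}\ \ge\ \frac{\sigma_n^{-\alpha}}{\log(1/\sigma_n)}.$$

Both theorems are proved in Appendix 2. When $t_j=s_j$ we have $\gamma_j=a/(a+s_j)+4a/(2a+d)$, which decreases strictly with $s_j$. Combining Theorem 1 with Theorem 3 for $i=1$ and $\eta=0$ gives our main conclusion.

**Corollary.** *Let $k\ge2$, and consider all problems satisfying the link conditions (2.1), with $L$ large enough. Let $\gamma=a/(a+s)+4a/(2a+d)$.*

1. *If $2a(2a+s)<ds$, the asymptotically exact oracle inequality (3.5) holds.*
2. *If $2a(2a+s)\ge ds$, then $C(e+\rho)^\gamma\log^{s/(a+s)}(e+\rho)$ is attainable, and no function that is $o(\rho^\gamma)$ is attainable.*
3. *If $2a(2a+s)\ge ds$ and $s_k>s$, then no function that is $o\big(\rho^\gamma(\log\rho)^{s/(a+s)}\big)$ is attainable.*

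The hypothesis $k\ge2$ is essential.

**Proposition 3.** *If $k=1$, then $C(1+\rho)$ is attainable under (2.1), on either side of the threshold.*

*Proof.* The form $\|Xu\|^2$ is compact and positive definite relative to $h_1$. So $\mathcal H_s$ has a basis $(\varphi_n)$ that is orthogonal for both forms. Order it by decreasing ratio $\|X\varphi_n\|^2/h_1(\varphi_n)$ and normalize it by $h_1(\varphi_n)=x_n^{2s}$. By the min–max principle, $\|X\varphi_n\|^2$ is within a factor $L^2$ of $x_n^{-2a}$.

Hence $S:e_n\mapsto\varphi_n$ and its inverse have norm at most $C$ on $\mathcal H_s$ and on $\mathcal H_{-a}$. By interpolation the same is true on $\mathcal H$. The problem with operator $XS$, penalty $h_1(S\,\cdot)$ and unknown $S^{-1}\beta$ is diagonal. Its Tikhonov estimators are the $S^{-1}\hat\beta_\lambda$, so its oracle risk is at most $C\rho(\beta)$. Apply (3.5) to this problem and map the estimator back by $S$. ∎

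## 5. Some examples

Table 1 evaluates the Corollary when the orders are not all equal. The names indicate where each pair $(a,d)$ arises. The lower bounds are proved for the periodic operator with the same $a$ and $d$.

**Table 1.** Best attainable risk, in units of $\sigma^2$, as $\rho\to\infty$.

| Type of problem | $a$ | $d$ | $s$ | $t_1^*$ | Risk |
|---|---|---|---|---|---|
| X-ray transform in space | 1/2 | 3 | 1 | 3/4 | at most $(1+o(1))\rho$ |
| Planar tomography | 1/2 | 2 | 2 | 5/3 | at most $(1+o(1))\rho$ |
| Planar tomography | 1/2 | 2 | 1 | 1 | order $\rho\log^{2/3}\rho$ |
| Abel equation | 1/2 | 1 | 1 | 3/2 | order $\rho^{4/3}\log^{2/3}\rho$ |
| Numerical differentiation | 1 | 1 | 1 | 8/3 | order $\rho^{11/6}\log^{1/2}\rho$ |

If $a\ge d/2$, the link conditions never guarantee an oracle inequality for $k\ge2$, however high the orders.

When all orders equal $s$, Theorems 1 and 3 also determine how regular the weight must be. On $\mathcal W$, inequality (3.5) holds if $\eta>t_1^*-s$, and no bound $C(1+\rho)$ is attainable if $\eta<t_1^*-s$. For $a=d=s=1$ the critical regularity is $5/3$, so continuously differentiable weights are not regular enough.

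## 6. Conclusion

Under the standard link conditions, whether several penalties can be tuned as well as by an oracle depends on the sign of $ds-2a(2a+s)$. The obstruction is absent for one penalty, for diagonal problems and for prediction. We end with three questions that our results do not settle.

- *What happens at the threshold when all orders are equal?* The loss is at most $\log^{s/(a+s)}\rho$. We do not know whether it is bounded.
- *Does the regularity of the highest-order penalty matter?* With $t_j=s_j+\eta$, our upper and lower exponents are $\max_{j\le k}\gamma_j$ and $\max_{j<k}\gamma_j$. They agree if $\eta\le(2a+d)/4$ or $s_{k-1}=s_k$. Otherwise there is a gap.
- *Is the procedure practical?* Problem (3.2) is a convex quadratic program. However, the degree of the polynomial in Proposition 2 is large, and we have not tried to reduce it.

## 7. Appendix section

Replacing $(y,\beta)$ by $(y/\sigma,\beta/\sigma)$, we assume that $\sigma=1$.

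### Appendix 1: Proof of Theorems 1 and 2

*Proof of Theorem 1.* Choose $\lambda$ with $\rho_\lambda(\beta)\le\rho(\beta)+1$. Let $J=J(\lambda)$, and let $i$ be an index with $\lambda_i=J^{-2a-2s_i}$. Put
$$r=(e+\rho_\lambda(\beta))^{1/2},\qquad\ell=\log r^2,\qquad Q=r^{(6a+4s_i+d)/(2a+d)}.$$

**Smoothness of the oracle.** Proposition 1 gives $J\le Cr^{2/(2a+d)}$. The mean $\bar\beta=\Psi_\lambda X\beta$ satisfies $H_\lambda\bar\beta=X^*X(\beta-\bar\beta)$ and $\|\beta-\bar\beta\|\le r$. By (2.2),
$$\|\bar\beta\|_{t_i}\le L^2J^{2a+2s_i}r\le CQ,\qquad\text{and hence}\quad\|\beta\|\le CQ.$$

**Truncation.** Let $x=(Q/\sqrt\ell)^{1/(a+t_i)}$. Since $\sqrt\ell\le r$ and $t_i\le2a+2s_i$, we have $x\ge r^{1/(2a+d)}>1$. Take $l\ge1$ with $x\le2^l<2x$. Then
$$r\le2^{(2a+d)l},\qquad l\le C\ell.\tag{7.1}$$
Projection does not increase the variance, and it changes the mean by $\|\bar\beta-P_{2^l}\bar\beta\|\le CQx^{-t_i}$. Therefore
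$$\big(\mathbb E\|P_{2^l}\Psi_\lambda y-\beta\|^2\big)^{1/2}\le\rho_\lambda(\beta)^{1/2}+CQx^{-t_i}.$$

**Discretization.** By (7.1), $\lambda_i\ge cr^{-C}\ge2^{-Bl}$ if $B$ is large. Proposition 2 then provides $m\in\mathcal M_l$ with $\|\Phi_m-P_{2^l}\Psi_\lambda\|_{op}\le C2^{-Bl}$. This difference has rank at most $C2^{dl}$, so
$$\mathbb E\|(\Phi_m-P_{2^l}\Psi_\lambda)y\|^2\le C4^{-Bl}\big(\|X\beta\|^2+2^{dl}\big).\tag{7.2}$$
Since $\|X\beta\|\le CQ\le C2^{Cl}$, the right-hand side is at most $1$ for a sufficiently large constant $B\ge d$. This fixes $B$.

**Aggregation.** We have $P_{2^l}\Psi_\mu=\mathcal K_lX\Psi_\mu$ and $\|X\Psi_\mu\|_{op}\le1$. So Lemma 1 of Appendix 3 applies with $f=X\beta$, $g=\beta$ and $\Pi_l=P_{2^l}$. For $N\ge l$ it yields
$$\big(\mathbb E\|\tilde\beta_N-\beta\|^2\big)^{1/2}\le\rho(\beta)^{1/2}+2+CQx^{-t_i}+Cx^a\sqrt\ell.$$
By the choice of $x$,
$$Qx^{-t_i}=x^a\sqrt\ell=r^{\gamma_i}\ell^{\,t_i/(2a+2t_i)}.$$
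This proves (3.3).

**A single estimator.** Write $\mathbb P_\beta$ for the law of $y$. The sequence $(\tilde\beta_N)$ is bounded in $L^2(\mathbb P_0;\mathcal H)$. By weak compactness and Mazur's lemma, there are convex combinations of its tails that converge in this space. A subsequence of them converges $\mathbb P_0$-almost surely to some $\tilde\beta$. Each $\mathbb P_\beta$ is equivalent to $\mathbb P_0$, so convexity of the risk and Fatou's lemma give (3.3) for $\tilde\beta$ at every $\beta$. ∎

*Proof of Theorem 2.* Let $\Pi_l$ be the orthogonal projection onto the range of $XP_{2^l}$. We apply Lemma 1 with $f=g=X\beta$, $\mathcal K_l=\Pi_l$ and $v_l=1$. The models of level $l$ are $0$ and the operators $\Pi_lX\Psi_\mu$, $\mu\in\Lambda(2^{-Bl})$.

Choose $\lambda$ whose predictive risk $\rho'$ is at most $\rho^{pred}(\beta)+1$, and put $r^2=e+\rho'$ and $\bar\beta=\Psi_\lambda X\beta$. Proposition 1 gives $J(\lambda)\le Cr^{2/d}$. By (2.3) with $u=\beta-\bar\beta$, both $\|\bar\beta\|_s$ and $\|X\beta\|$ are at most $Cr^C$. The truncation error satisfies
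$$\|X\bar\beta-\Pi_lX\bar\beta\|\le\|X(\bar\beta-P_{2^l}\bar\beta)\|\le Cr^C2^{-(a+s)l},$$
and the discretization error is bounded as in (7.2). For $l=\lceil C\log r^2\rceil$ with $C$ large, we have $\max_i\lambda_i\ge2^{-Bl}$, and both errors are at most $1/r$ in root mean square. For $N\ge l$, the aggregate thus has risk at most
$$(\sqrt{\rho'}+2/r)^2+90Al\le\rho'+C\log r^2.$$
We let $N\to\infty$ as above. ∎

### Appendix 2: Proof of Theorems 3 and 4

Here constants may also depend on $\eta$ and $\varepsilon$.

**The assumptions hold on $\mathcal W$.** The eigenvalues of $D$ are the numbers $|\nu|$, $\nu\in\mathbf Z^d\setminus\{0\}$, so $x_n\asymp n^{1/d}$. Condition (2.1) holds because $|\theta|\le1/4$.

For (2.2), consider the Sobolev norm with Fourier weights $(1+|\nu|)^\eta$. In this norm, multiplication by $\cos(N\xi_1)$ is bounded by $(1+N)^\eta$, so multiplication by $\theta$ is bounded by $2^\eta\varepsilon\le2^{-\eta}/4$. Let $T$ denote multiplication by $(1+\theta)^{-1}-1=\sum_{n\ge1}(-\theta)^n$, followed by removal of the mean. On functions of mean zero the above norm is within a factor $2^\eta$ of $\|\cdot\|_\eta$. Hence $T$ has norm at most $1/3$ on $\mathcal H_\eta$, as it does on $\mathcal H$.

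Put $\chi=\sum_j\lambda_jD^{2s_j}$ and $Z=(\lambda_iD^{2s_i}\chi^{-1})^{1/2}$. Then $Z$ is a contraction commuting with $D$, and
$$H_\lambda^{-1}=\chi^{-1/2}(I+ZTZ)^{-1}\chi^{-1/2}.$$
Since $\chi\succeq\lambda_jD^{2s_j}$ and $\eta\le2a+s_j$, for every $j$ we get
$$\lambda_j\|H_\lambda^{-1}D^{-2a}u\|_{s_j+\eta}\le2\|u\|_{\eta-s_j-2a}\le2\|u\|.$$

**Signals with small oracle risk.** Let $u_0=\cos\xi_1$, so that $Du_0=u_0$. The function $\theta u_0$ has mean zero, and we may define the corrector
$$w=D^{-s_i}(\theta u_0).$$
Then $D^{s_i}(u_0+w)=(1+\theta)u_0$, and therefore
$$h_i(u_0+w,v)=\langle u_0,v\rangle=\langle Xu_0,Xv\rangle\qquad(v\in\mathcal H_{s_i}).\tag{7.3}$$

For $Q\ge1$ and $j\in\{i,k\}$, define $J_j$, $\mu_j$ and $R_j$ by
$$Q=J_j^{3a+2s_j+d/2},\qquad\mu_j=J_j^{-2a-2s_j},\qquad R_j=J_j^{2a+d}=(\mu_jQ)^2.$$
Then $R_k\le R_i$ and $R_i^{\gamma_i}=Q^{2a/(a+t_i)}$. Set
$$\beta_1=Q\big((1+\mu_i)u_0+w\big).$$
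Consider the estimator that uses only penalty $i$, with parameter $\mu_i$. By (7.3), its mean at $\beta_1$ is $Q(u_0+w)$, so its bias has norm at most $\mu_iQ$. Proposition 1 bounds its variance, and we obtain
$$\rho(\beta_1)\le CR_i.\tag{7.4}$$
The estimator that uses only penalty $k$, with parameter $\mu_k$, is diagonal. Its bias at a signal $\beta_0$ has norm at most $\mu_k\|\beta_0\|_{2a+2s_k}$. Hence
$$\rho(\beta_0)\le CR_k\big(1+\|\beta_0/Q\|_{2a+2s_k}^2\big).\tag{7.5}$$

**Comparison of two signals.** Suppose that $\|X(\beta_1-\beta_0)\|^2\le\tau$. The likelihood ratio $d\mathbb P_{\beta_1}/d\mathbb P_{\beta_0}$ then has second moment at most $e^\tau$ under $\mathbb P_{\beta_0}$. As in [7], the triangle and Cauchy–Schwarz inequalities give, for every estimator $\hat\beta$,
$$\|\beta_1-\beta_0\|\le\big(\mathbb E_{\beta_1}\|\hat\beta-\beta_1\|^2\big)^{1/2}+e^{\tau/2}\big(\mathbb E_{\beta_0}\|\hat\beta-\beta_0\|^2\big)^{1/2}.\tag{7.6}$$

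*Proof of Theorem 3.* Given $1\le\tau\le Q^2$, take
$$N=1+\big\lceil(Q/\sqrt\tau)^{1/(a+t_i)}\big\rceil,\qquad\theta=\varepsilon N^{-\eta}\cos(N\xi_1),\qquad\beta_0=Q(1+\mu_i)u_0.$$
The difference $\beta_1-\beta_0=Qw$ contains only the frequencies $N\pm1$. Thus
$$\|X(\beta_1-\beta_0)\|\le Q(N-1)^{-a-t_i}\le\sqrt\tau,\qquad\|\beta_1-\beta_0\|\ge cQN^{-t_i}.$$
If $F$ is attainable, (7.4)–(7.6) give
$$cR_i^{\gamma_i}\tau^{t_i/(a+t_i)}\le F(CR_i)+e^\tau F(CR_k).\tag{7.7}$$
Taking $\tau=1$ and letting $Q\to\infty$ proves the first bound.

Now let $s_i<s_k$, so that $R_k=R_i^{1-\kappa}$ for some $\kappa\in(0,1)$. We may suppose that $F(\rho)\le\rho^{\gamma_i}\log\rho$ for all large $\rho$, since otherwise the second bound is immediate. Take $\tau=\frac12\kappa\gamma_i\log R_i$. The last term of (7.7) is then $o(R_i^{\gamma_i})$, and the second bound follows. ∎

*Proof of Theorem 4.* Take $\varepsilon_n=\varepsilon2^{-n}$, and frequencies $N_n$ with $N_{n+1}\ge N_n+3$, to be chosen recursively. Then $w=\sum_nw_n$, where $w_n$ has frequencies $N_n\pm1$, and these terms are orthogonal. At stage $n$, put
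$$Q=(N_n-1)^{a+t_i},\qquad\beta_0=Q\Big((1+\mu_i)u_0+\sum_{j<n}w_j\Big).$$
Whatever the later frequencies are,
$$\|X(\beta_1-\beta_0)\|\le1,\qquad\|\beta_1-\beta_0\|^2\ge Q^2\|w_n\|^2\ge c4^{-n}R_i^{\gamma_i}.$$
By (7.4) and (7.5), both oracle risks are at most $C_nR_i$, where $C_n$ depends on $N_1,\dots,N_{n-1}$ but not on the later frequencies. By (7.6), every estimator has risk at least $c_nR_i^{\gamma_i-1}(1+\rho)$ at one of the two signals, where $c_n>0$ does not depend on $N_n,N_{n+1},\dots$.

Choose $N_n$ so large that $c_n\ge1/\log Q$. We have $R_i^{\gamma_i-1}=Q^\alpha$, and both signals have $\mathcal H_{t_i}$ norm at most $(\sqrt2+2^\eta\varepsilon)Q\le2Q$. Rescaling to the noise level $\sigma_n=1/Q$ completes the proof. ∎

### Appendix 3: An aggregation inequality and its proof

The following lemma adapts the argument of [3] to models with different noise levels.

**Lemma 1.** *Let $y=f+z$, and let $g$ be an element of a Hilbert space. Let $(\Pi_l)$ be increasing orthogonal projections of finite rank in that space, and let $1\le v_1\le v_2\le\cdots$. Suppose that*
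$$\mathcal K_lf=\Pi_lg,\qquad\Pi_l\mathcal K_{l'}=\mathcal K_l\quad(l\le l'),\qquad\|\mathcal K_l\|_{op}^2\le v_l,\qquad|\mathcal M_l|\,v_l\le e^{(A-1)l}.$$
*Suppose also that $\Phi_m=\Pi_l\Phi_m$ and $\|\Phi_m\|_{op}^2\le v_l$ for $m\in\mathcal M_l$. Then the minimizer of (3.2) satisfies*
$$\mathbb E\|\Phi_{\hat\vartheta}y-g\|^2\le\min_{l\le N}\ \min_{m\in\mathcal M_l}\Big\{\mathbb E\|\Phi_my-g\|^2+90Alv_l\Big\}.$$

*Proof.* For $m\in\mathcal M_l$, put
$$\hat g_m=\Phi_my,\qquad p_m=30Alv_l,\qquad U_m=2\langle\mathcal K_lz,\hat g_m\rangle-2\operatorname{tr}(\mathcal K_l^*\Phi_m).$$
The value of $U_m$ is unchanged if $\mathcal K_l$ is replaced by $\mathcal K_{l'}$ with $l'\ge l$. We have
$$\mathrm{Crit}(m)=\|\hat g_m-g\|^2-\|g\|^2-U_m+p_m.$$

Fix a model $*$ of level $l_*$, and write $\hat g=\Phi_{\hat\vartheta}y$. The function $\mathcal Q$ equals $\frac12\|\Phi_\vartheta y\|^2$ plus a linear function of $\vartheta$. By first-order optimality, its value at the vertex $*$ exceeds its minimum by at least $\frac12\|\hat g_*-\hat g\|^2$. We combine this with the identity
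$$\sum_m\hat\vartheta_m\|\hat g_m-u\|^2=\|\hat g-u\|^2+\sum_m\hat\vartheta_m\|\hat g_m-\hat g\|^2$$
for $u=g$ and for $u=\hat g_*$. The result is
$$\|\hat g-g\|^2\le\|\hat g_*-g\|^2+p_*+\max_m(W_m-p_m),\tag{7.8}$$
where $W_m=U_m-U_*-\frac12\|\hat g_m-\hat g_*\|^2$.

Fix $m\in\mathcal M_l$, and let $\mathcal K$ and $v$ correspond to the level $\max(l,l_*)$. Put $\Gamma=\Phi_m-\Phi_*$ and $b=\Gamma f$. Then
$$W_m=\langle z,Sz\rangle-\operatorname{tr}S+\langle q,z\rangle-\tfrac12\big(\|b\|^2+\|\Gamma\|_{HS}^2\big),$$
where $S=\mathcal K^*\Gamma+\Gamma^*\mathcal K-\frac12\Gamma^*\Gamma$ has finite rank and $q=2\mathcal K^*b-\Gamma^*b$. Since $\|\Gamma\|_{op}\le2\sqrt v$,
$$\|S\|_{op}\le6v,\qquad\|S\|_{HS}^2\le9v\|\Gamma\|_{HS}^2,\qquad\|q\|^2\le16v\|b\|^2.$$

We use the Laplace transform bound proved in [2, Appendix 2]: for $0<t<1/(2\|S\|_{op})$,
$$\log\mathbb E\exp\Big(t\big(\langle z,Sz\rangle-\operatorname{tr}S+\langle q,z\rangle\big)\Big)\le\frac{t^2\big(\|S\|_{HS}^2+\|q\|^2/2\big)}{1-2t\|S\|_{op}}.$$
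For $t=1/(30v)$ the right-hand side is at most $\frac t2(\|b\|^2+\|\Gamma\|_{HS}^2)$. Thus $\mathbb Ee^{tW_m}\le1$, which implies
$$\mathbb E(W_m-30Alv)_+\le30ve^{-Al}.$$
Now $30Alv\le p_m+p_*$ and $v\le v_lv_{l_*}$. Summing over all models,
$$\mathbb E\max_m(W_m-p_m)\le p_*+30v_{l_*}\sum_{l\ge1}e^{-l}\le2p_*.$$
Inserting this in (7.8) proves the lemma. ∎

### Appendix 4: Proof of the covering bound

We prove Proposition 2. Write
$$C_\lambda=G_\lambda^{-1},\qquad g_\lambda(u)=\|Xu\|^2+h_\lambda(u),\qquad\psi_\lambda(x)=x^{-2a}+\sum_i\lambda_ix^{2s_i}.$$
The form $g_\lambda$ is within a factor $L$ of the form of $\psi_\lambda(D)$, and
$$\langle f,C_\lambda f\rangle=\sup_u\{2\langle f,u\rangle-g_\lambda(u)\}.$$
If $\max_i\lambda_i\ge\varepsilon$, then $0\preceq C_\lambda\preceq L\varepsilon^{-1}D^{-2s}$. If $\max_i\lambda_i>1/\varepsilon$, then $\|C_\lambda\|_{op}\le L\varepsilon$. So it suffices to treat $\varepsilon\le\max_i\lambda_i\le1/\varepsilon$. We start with two observations.

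**(a) Rounding.** Suppose that $\max_i\lambda_i\ge\varepsilon$, that $\lambda'\ge\lambda$ coordinatewise, and that $\psi_{\lambda'}-\psi_\lambda\le\varepsilon^2\psi_\lambda$ on $[1,\infty)$. Then $g_\lambda\le g_{\lambda'}\le(1+L^2\varepsilon^2)g_\lambda$, so $\|C_\lambda-C_{\lambda'}\|_{op}\le L^3\varepsilon$.

**(b) Monotone sequences.** Let $x_0=\varepsilon^{-1/s}$. If $0\preceq T\preceq L\varepsilon^{-1}D^{-2s}$, then
$$\|T\|_{op}\le\operatorname{tr}(P_{x_0}T)+L\varepsilon,\qquad\operatorname{tr}(P_{x_0}T)\le\varepsilon^{-C}.$$
Let $(\Gamma_l)_{l\in\mathbf Z}$ be a nondecreasing sequence of such operators, and apply the first bound to its increments. It follows that the sequence has a $C\varepsilon$-net of size $\varepsilon^{-C}$. It also follows that $\|\Gamma_{l+2}-\Gamma_{l-1}\|_{op}\le C\varepsilon$ for all $l$ outside an exceptional set of size $\varepsilon^{-C}$.

Call $j$ a *break* if $j=k$ or $s_j<s_{j+1}$. For a break $j$ and a vector $\mu$ supported on $\{1,\dots,j\}$ with $\max_i\mu_i\ge\varepsilon$, put
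$$\mathcal F(\mu,j)=\big\{C_{\mu+\nu}:\ \nu\ge0\text{ supported on }\{j+1,\dots,k\}\big\}.$$
The family $\mathcal F(\mu,k)$ is a single point.

**First step.** Given $\lambda$, let $j$ be the break whose order is that of a largest coordinate of $\lambda$. Round $\lambda_1,\dots,\lambda_j$ up to multiples of $\varepsilon^3/k$. By (a), $C_\lambda$ is within $C\varepsilon$ of one of $\varepsilon^{-C}$ families $\mathcal F(\mu,j)$.

**Inductive step.** Let $j<k$. We claim that $\mathcal F(\mu,j)$ lies within $C\varepsilon$ of a union of $\varepsilon^{-C}$ points and $\varepsilon^{-C}$ families $\mathcal F(\mu',j')$ with $j'>j$.

Let $\kappa$ be the smallest positive gap between the orders, and put $M=\varepsilon^{-2/\kappa}$. Define operators $\Gamma_l$ by
$$\langle f,\Gamma_lf\rangle=\sup\big\{2\langle f,u\rangle-g_\mu(u):\ u=P_{M^l}u\big\},\qquad l\in\mathbf Z.$$
They increase with $l$ and are dominated by $C_\mu$, so (b) applies.

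The case $\nu=0$ contributes one point. For $\nu\ne0$, let
$$\phi(x)=\frac{\sum_{i>j}\nu_ix^{2s_i}}{\psi_\mu(x)}.$$
The function $\phi(x)x^{-2\kappa}$ is nondecreasing on $(0,\infty)$. Hence there is an $l$ with $\phi(M^l)\le1<\phi(M^{l+1})$. Moreover $\phi\le\varepsilon^4$ on $(0,M^{l-1}]$ and $\phi\ge\varepsilon^{-4}$ on $[M^{l+2},\infty)$. We show that
$$\Gamma_{l-1}-C\varepsilon I\preceq C_{\mu+\nu}\preceq\Gamma_{l+2}+C\varepsilon I.\tag{7.9}$$

On the range of $P_{M^{l-1}}$ we have $g_{\mu+\nu}\le(1+L^2\varepsilon^4)g_\mu$, which gives the left inequality.

For the right one, let $\|f\|=1$ and $u=C_{\mu+\nu}f$, so that $g_{\mu+\nu}(u)\le L/\varepsilon$. Write $u=u'+u''$ with $u'=P_{M^{l+2}}u$. Then
$$g_\mu(u'')\le L\varepsilon^4\sum_i\nu_i\|u''\|_{s_i}^2\le L^2\varepsilon^4h_\nu(u)\le L^3\varepsilon^3.$$
By the Cauchy–Schwarz inequality for $g_\mu$, both $|g_\mu(u,u'')|$ and $|\langle f,u''\rangle|=|g_\mu(C_\mu f,u'')|$ are at most $L^2\varepsilon$. Consequently
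$$\langle f,C_{\mu+\nu}f\rangle\le2\langle f,u\rangle-g_\mu(u)\le2\langle f,u'\rangle-g_\mu(u')+5L^3\varepsilon\le\langle f,\Gamma_{l+2}f\rangle+5L^3\varepsilon.$$
This proves (7.9). If $l$ is not exceptional, $C_{\mu+\nu}$ is therefore within $C\varepsilon$ of the net given by (b).

Suppose that $l$ is exceptional. Put $b=M^l$ and $q_i=\nu_ib^{2s_i}/\psi_\mu(b)$. Then $\sum_iq_i=\phi(b)\le1$, while $1<\phi(Mb)\le M^{2a+2s_k}\phi(b)$. So some index $i_0>j$ has
$$q_{i_0}\ge q_0:=M^{-2a-2s_k}/k.$$
Let $j'$ be the break of order $s_{i_0}$. For $j<i\le j'$, round $q_i$ up to a multiple of $\varepsilon^2q_0/k$, and change $\nu_i$ accordingly. For these indices,
$$\psi_\mu(b)(x/b)^{2s_i}\le\begin{cases}\psi_\mu(x),&x\le b,\\ \nu_{i_0}x^{2s_{i_0}}/q_0,&x\ge b.\end{cases}$$
The rounding thus increases $\psi_{\mu+\nu}$ by at most $\varepsilon^2\psi_{\mu+\nu}$. By (a), $C_{\mu+\nu}$ is within $C\varepsilon$ of a family $\mathcal F(\mu',j')$. This family is determined by $l$, $j'$ and the rounded values, for which there are $\varepsilon^{-C}$ choices. The claim follows.

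After at most $k$ steps we obtain a $C\varepsilon$-net of size $\varepsilon^{-C}$. Doubling the radius allows us to take its points of the form $C_\mu$. ∎
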